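# Boundary regularity and a Feller test for optimally controlled Jacobi processes, with application to seasonal tourism

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust control problem on the unit cube with independent Jacobi noises and quadratic costs is studied in any dimension. The data are periodic and Lipschitz in time and twice continuously differentiable in space, and the agent's control is cheaper than nature's distortion. The state is confined to the cube, but no repulsion from the boundary is assumed. We prove that the spatial gradient of the value function is continuous up to all faces and corners, with the sharp modulus $1/\log(1/r)$. The optimal drift also satisfies a one-sided log-Lipschitz bound, so the optimal process is pathwise unique. We then show that Feller's condition on the optimal drift is necessary and sufficient for this process to avoid a given face. Periodic mean field equilibria exist when the data are Lipschitz in the population law. The classification of sustainable tourism and overtourism, previously obtained from a one-dimensional closed-form solution, thus extends to seasonal models with several interacting sites.

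## 1. Introduction

### 1.1 Problem background

Yoshioka (2024) described travel demand by a controlled Jacobi process in $[0,1]$, within a mean field game (MFG) in the sense of Lasry and Lions (2007). The endpoints represent no tourism and overtourism, and tourism is sustainable when the optimal demand avoids both. For one site with constant coefficients and a quadratic utility, he found under parameter restrictions that the optimal drift is affine. Feller's test then decides sustainability. Other utilities were treated numerically, and seasonal and higher-dimensional models were left for future work.

Without a formula, the question becomes one of boundary regularity. The optimal drift contains the gradient of the value function $\Phi$, and it is not evident that this gradient has boundary values. Near $x=0$, the principal part of the Hamilton–Jacobi–Bellman (HJB) equation is $\partial_t\Phi+x\partial_{xx}\Phi+(\partial_x\Phi)^2$, up to constants. All three terms scale alike under $\Phi\mapsto\Phi(rt,rx)/r$, and this scaling preserves the size of the gradient. The nonlinearity is therefore critical at the boundary.

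Earlier theories concern different regimes. State constraints have been studied without noise (Soner, 1986; Cannarsa et al., 2021) and with nondegenerate noise, where the optimal drift blows up at the boundary (Lasry and Lions, 1989; Porretta and Ricciardi, 2024). Castorina et al. (2016) and Porretta and Ricciardi (2020) allowed degenerate noise, but assumed that the domain is invariant under every control. For Wright–Fisher noise on a simplex, Bayraktar et al. (2021) and Cecchin and Delarue (2022) obtained classical solutions after adding a large repulsive drift. Assumptions of the last two kinds would exclude overtourism in advance.

The linear theory also needs information on the drift. The Schauder estimates of Epstein and Mazzeo (2013) and the uniqueness theorem of Bass and Perkins (2003) require at least Hölder continuous coefficients. The results of Athreya et al. (2002) and Zhang and Du (2020) require a strictly inward drift. We shall see that the optimal drift can lack both properties, even for a linear utility.

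### 1.2 Aim and contribution

The aim of this study is to determine when an optimally controlled Jacobi process reaches the boundary, without a closed-form solution. All results assume independent noises, quadratic costs, and the smooth periodic data of **Assumption 1**. The utility need not be concave, and the positive noise intensities and discount rate need not be large.

The first and main contribution is a regularity theorem (**Proposition 1**). The gradient of $\Phi$ is continuous on the closed cube with modulus $1/\log(1/r)$, and this modulus is attained (**Proposition 6**). The singularity has a favorable sign: in the direction that matters for stability of the state equation, the optimal drift is log-Lipschitz.

The second contribution is the description of the optimal process. It is a pathwise unique strong solution, including after visits to faces and corners (**Proposition 2**). An exact Feller test applies to each face, including the borderline case (**Proposition 3**).

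The third contribution concerns the tourism model. Seasonal equilibria exist (**Proposition 4**). For a given population flow, the Feller indices are uniform limits of those computed by an upwind scheme (**Proposition 5**).

The proofs borrow the discrete one-sided estimate of Brenier and Osher (1988), barriers of the type used by Krylov and Safonov (1981), and the doubling of variables of Ishii and Lions (1990). Two further observations make these tools work. First, each component of the optimal drift solves a thin obstacle problem whose operator points strictly inward at the two faces normal to that component. Second, no inward drift is needed at the other faces. At small scales, a Jacobi process with bounded drift can always move toward a nearby face, and this suffices to reduce the oscillation.

### 1.3 Organization of this paper

**Section 2** recalls Jacobi processes and defines the Feller indices. **Section 3** formulates the game and states the main results. **Section 4** treats the finite difference scheme and linear mean reversion. **Section 5** concludes. The proofs are in the **Appendix**.

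## 2. Jacobi processes

### 2.1 Classical Jacobi process

For $0\le a\le b$ and $\sigma>0$, consider the stochastic differential equation (SDE)

$$dX_t=(a-bX_t)dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t,\qquad X_0\in(0,1).\tag{1}$$

The solution avoids $0$ exactly when $\alpha=2a/\sigma^2\ge1$, and avoids $1$ exactly when $\beta=2(b-a)/\sigma^2\ge1$ (Chapter 6 in Alfonsi, 2015). When $\alpha\ge1$, Yoshioka (2024) interprets $\beta\ge1$ as sustainable tourism, $\beta=0$ as overtourism, and $0<\beta<1$ as their coexistence.

### 2.2 Jacobi process with a general drift

Let $D=(0,1)^n$, $|x|=\sum_i|x_i|$, and $z_\pm=\max\{\pm z,0\}$. Given $\sigma_i>0$, set $s_i=\sigma_i^2/2$ and $a_i(z)=s_iz(1-z)$. We write $a_i$ for $a_i(x_i)$. Consider

$$dX_{i,t}=V_i(t,X_t)dt+\sigma_i\sqrt{X_{i,t}(1-X_{i,t})}\,dB_{i,t},\qquad i=1,\dots,n,\tag{2}$$

with independent Brownian motions $B_i$ and a continuous drift satisfying

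$$V_i\ge0\ \text{ on }\{x_i=0\},\qquad V_i\le0\ \text{ on }\{x_i=1\}.\tag{3}$$

The *Feller indices* are the following nonnegative functions of time and of position on the closed faces:

$$\alpha_i=V_i/s_i\ \text{ on }\{x_i=0\},\qquad\beta_i=-V_i/s_i\ \text{ on }\{x_i=1\}.\tag{4}$$

***Remark 1*** A modulus $1/\log(1/r)$ alone gives neither uniqueness nor a Feller test. A drift equal to a large multiple of $1/\log(1/x)$ destroys uniqueness in law (Athreya et al., 2002). A drift equal to $s_1(1-2/\log(1/x))$ near $0$ has index one, yet its scale function is finite at $0$. Finer estimates are therefore needed below.

## 3. Mean field game

### 3.1 Controlled system and objective function

We first fix the behavior of the population, so that the data depend only on time and on the agent's state. The demand at site $i$ follows

$$dX_{i,t}=\big(b_i(t,X_t)+u_{i,t}+\theta_{i,t}\big)dt+\sigma_i\sqrt{X_{i,t}(1-X_{i,t})}\,dB_{i,t}.\tag{5}$$

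The agent chooses $u$ to maximize, and nature chooses $\theta$ to minimize,

$$J=\mathbb E\left[\int_t^\infty e^{-\delta(\tau-t)}\Big(f(\tau,X_\tau)-\sum_i\frac{c_i(\tau)}2u_{i,\tau}^2+\sum_i\frac{k_i}2\theta_{i,\tau}^2\Big)d\tau\right],\qquad X_t=x,\tag{6}$$

where $\delta,k_i>0$ are constants. A triple $(u,\theta,X)$ on a filtered probability space is *admissible* if $u,\theta$ are progressively measurable, $\mathbb E\int_t^\infty e^{-\delta\tau}(|u|^2+|\theta|^2)d\tau<\infty$, and $X$ solves (5) with values in $\bar D$.

In the notation of Yoshioka (2024), $\theta=\sigma\sqrt{X(1-X)}\,w$ and $k=\eta/\sigma^2$. The last term of (6) is then his weighted version of the entropy penalty of Hansen and Sargent (2001). We take $\theta$ itself as the control because the optimal $w$ is singular at the boundary. The case without misspecification is included by setting $1/k_i=0$ and deleting $\theta_i$. Put

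$$M_i(t)=\frac12\Big(\frac1{c_i(t)}-\frac1{k_i}\Big).\tag{7}$$

***Assumption 1*** *The functions $c_i,b_i,f$ are $T$-periodic and $\Lambda$-Lipschitz in $t$. For some $K>0$, the functions $b_i(t,\cdot)$ and $f(t,\cdot)$ have $C^2(\bar D)$ norms at most $K$, and $c_i,M_i\ge1/K$.*

The drift $b$ may couple the sites and need not point inward.

### 3.2 Optimality system

The HJB equation is

$$\partial_t\Phi-\delta\Phi+\sum_i\Big(a_i\partial_{ii}\Phi+b_i\partial_i\Phi+M_i(\partial_i\Phi)^2\Big)+f=0.\tag{8}$$

The candidate controls and the resulting drift are

$$u_i^*=\frac{\partial_i\Phi}{c_i},\qquad\theta_i^*=-\frac{\partial_i\Phi}{k_i},\qquad V_i=b_i+2M_i\partial_i\Phi.\tag{9}$$

A *regular solution* is a $T$-periodic function $\Phi$ such that $\Phi$ and its spatial gradient are continuous on $\mathbb R\times\bar D$, (8) holds in distributions on $\mathbb R\times D$, and $V$ satisfies (3).

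In the MFG, the data also depend on a probability measure $\mu$ on $\bar D$. We metrize weak convergence by

$$\operatorname{dist}(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\|\varphi\|_{C^2(\bar D)}\le1\Big\}.$$

***Assumption 2*** *The functions $c_i(t,\mu)$, $b_i(t,x,\mu)$, $f(t,x,\mu)$ satisfy Assumption 1 uniformly in $\mu$. They are Lipschitz in $\mu$, uniformly in $(t,x)$.*

This covers Lipschitz dependence on the mean demands, such as a congestion price. A *seasonal equilibrium* is a $T$-periodic Lipschitz flow $(\mu_t)$ with the following property. When $\mu_t$ is inserted in the data, the solution of (2) with the drift (9) and initial law $\mu_0$ has law $\mu_t$ for all $t\ge0$.

### 3.3 Main results

**Proposition 1** *Under Assumption 1, equation (8) has exactly one regular solution, and it is Lipschitz in time. For all $i$, all $t$, and all $x,y\in\bar D$ with $0<|x-y|\le1/2$,*

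$$|V_i(t,x)-V_i(t,y)|\le\frac{C}{\log(1/|x-y|)},\tag{10}$$

$$V_i(t,x)-V_i(t,y)\le C|x-y|\log\frac1{|x-y|}\qquad\text{if }x_i\ge y_i.\tag{11}$$

*Moreover, $|V_i|\le C_*\sqrt{1+\Lambda}$. The constant $C_*$ depends only on $n,\delta,\sigma,K$, and $C$ depends only on these and $\Lambda$.*

**Proposition 2** *Under Assumption 1, the SDE (2) with the drift (9) has a pathwise unique strong solution in $\bar D$ from every $(t,x)\in\mathbb R\times\bar D$. Every admissible triple satisfies*

$$J=\Phi(t,x)+\mathbb E\int_t^\infty e^{-\delta(\tau-t)}\sum_i\Big(\frac{k_i}2(\theta_i-\theta_i^*)^2-\frac{c_i}2(u_i-u_i^*)^2\Big)d\tau,\tag{12}$$

*where $u^*,\theta^*$ are evaluated at $(\tau,X_\tau)$. Thus $(u^*,\theta^*)$ is a feedback saddle point with value $\Phi$.*

**Proposition 3** *Under Assumption 1, let the optimal process start at a point of $D$.*

*(a) The component $X_i$ almost surely never reaches $1$ if and only if $\min\beta_i\ge1$. It almost surely never reaches $0$ if and only if $\min\alpha_i\ge1$.*

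*(b) If all $2n$ minima are at least one, then $X$ almost surely stays in $D$ forever. Otherwise it almost surely reaches $\partial D$.*

*(c) Almost surely, $\beta_i(t,X_t)=0$ for almost every $t$ such that $X_{i,t}=1$. If $\beta_i$ vanishes on a nonempty relatively open subset of $\mathbb R\times\{x_i=1\}$, then with positive probability $X_i=1$ throughout a time interval. The same statements hold for $\alpha_i$ and $\{x_i=0\}$.*

**Proposition 4** *Under Assumption 2, a seasonal equilibrium exists. Propositions 1–3 apply in every seasonal equilibrium.*

**Proposition 3** is the desired criterion: tourism is sustainable exactly when every index is at least one in every season. A violation during a short season, on a small part of one face, is enough to lose sustainability.

***Remark 2*** The value is unchanged if the agent alone must enforce the state constraint. Against any square-integrable $\theta$, the non-anticipating response $u=u^*+\theta^*-\theta$ produces the process (2). It gives $J\ge\Phi$ by (12), because $k_i>c_i$.

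***Remark 3*** Let $n=1$ with time-independent data. By (8), $a_1\Phi''$ extends continuously to $[0,1]$. It vanishes at the endpoints because $\Phi'$ is bounded. Dropping subscripts, we find that overtourism is avoided exactly when

$$\delta\Phi(1)-\Big(f(1)-\frac{b(1)^2}{4M}\Big)\ge\frac{\sigma^4}{16M}.$$

The term in parentheses is the worst-case reward rate for remaining at saturation. The optimal policy must beat it by the stated margin.

## 4. Applications

### 4.1 Numerical method

We use the upwind Hamiltonian of Achdou and Capuzzo-Dolcetta (2010), applied to the total drift, and keep time continuous. Let $1/h$ be an integer, $G=\{0,h,\dots,1\}^n$, and $G_i=\{x\in G:x_i\le1-h\}$. Let $\partial_i^\pm$ be the forward and backward difference quotients, and $\Delta_i=\partial_i^+\partial_i^-$. For $\phi:\mathbb R\times G\to\mathbb R$, set

$$v_i(t,x)=2M_i(t)\,\partial_i^+\phi(t,x)+b_i(t,x+\tfrac h2e_i)\quad(x\in G_i),\qquad v_i(t,x)=0\quad(x\notin G_i).\tag{13}$$

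With $F=f-\sum_jb_j^2/(4M_j)$, the scheme is

$$\partial_t\phi-\delta\phi+\sum_j\Big(a_j\Delta_j\phi+\frac{v_j(t,x)_+^2+v_j(t,x-he_j)_-^2}{4M_j}\Big)+F=0,\qquad x\in G.\tag{14}$$

Terms multiplied by $a_j=0$ are omitted. The zero extension in (13) enforces the state constraint.

**Proposition 5** *Under Assumption 1, (14) has a unique $T$-periodic solution. As $h\to0$, $\max_{\mathbb R\times G}|\phi-\Phi|\to0$ and $\max_{\mathbb R\times G_i}|v_i-V_i|\to0$ for each $i$.*

The discrete drift thus has no boundary layer. Its values in the first and last cells, divided by $s_i$ and $-s_i$, converge uniformly to the Feller indices.

### 4.2 Results and discussion

**Proposition 6** *Let Assumption 1 hold with $b_i(t,x)=-\bar b_ix_i$, where $\bar b_i>0$.*

*(a) With $Q_i=\max(\partial_if)_+$, we have*

$$\alpha_i\le\bar\alpha_i(t),\qquad\beta_i\ge\frac{2\bar b_i}{\sigma_i^2}-\bar\alpha_i(t),\qquad\text{where }\ \bar\alpha_i(t)=\frac{4M_i(t)Q_i}{\sigma_i^2(\delta+\bar b_i)}.\tag{15}$$

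*(b) Let $n=1$, let $c$ be constant, and let $f=Qx$ with $2MQ>\bar b(\delta+\bar b+\sigma^2/2)$. Then $V$ is independent of time, $V(1)=0$, and*

$$\lim_{x\uparrow1}V(x)\log\frac1{1-x}=\sigma^2.\tag{16}$$

By part (a), sustainability fails whenever $\min_t\bar\alpha_i(t)<1$. This occurs if the noise is large, or if misspecification makes $M_i$ small. Yoshioka (2024) suggested this conclusion from his closed-form solution and computations. Within the range $M_i>0$, it now holds for every $C^2$ utility, with seasons and any number of sites.

Part (b) shows that (10) is sharp. In this regime the affine closed-form solution of (8) has an outward drift at $x=1$. The constrained value function has a logarithmic singularity instead, and its derivative is not Hölder continuous.

## 5. Conclusions

For quadratic costs and smooth periodic data, independent Jacobi noises make the state-constrained value function continuously differentiable in space up to the corners. Although the optimal drift need not be Hölder continuous, it determines a unique process that obeys Feller's test. This yields a necessary and sufficient condition for sustainable tourism in terms of the boundary values of that drift.

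Uniqueness of the equilibrium is not asserted. Correlated noises, discontinuous utilities, and prices that vanish at zero mean demand are outside our assumptions. A convergence rate for the discrete Feller indices also remains to be found.

## Appendix

We prove estimates for (14) that are uniform in $h$, and then pass to the limit. Constants $C_*$ and $C$ have the dependence stated in **Proposition 1** and may change from line to line. We assume that $h$ is small, and often omit the time argument.

### Basic estimates for the scheme

The sum in (14) is nondecreasing in each difference $\phi(x\pm he_j)-\phi(x)$. Since $\delta>0$, evaluation at a maximum gives comparison between periodic subsolutions and supersolutions. Large constants $-C_*$ and $C_*$ are a subsolution and a supersolution, so the backward flow preserves $[-C_*,C_*]^G$. Brouwer's theorem gives a periodic solution. By comparison, it is unique and depends continuously on the data.

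Mollifying the data in time preserves **Assumption 1**. We may therefore assume that they are smooth in time while proving the estimates. The class of schemes is also invariant under each reflection $x_j\mapsto1-x_j$, $b_j\mapsto-b_j$. Set $P=\max_{i,t,x}|v_i|$.

**Lemma 1** *We have $|\partial_t\phi|\le C_*(1+\Lambda)$, $P\le C_*\sqrt{1+\Lambda}$, and $|a_i\Delta_i\phi|\le C$.*

*Proof.* Each quadratic term in (14) has the form $M(t)(p+e(t))_+^2$. Here $p=(\phi(x\pm he_j)-\phi(x))/h$, and $M,e$ are bounded by $C_*$ and $C_*\Lambda$-Lipschitz. Let primes denote values at time $t+\tau$. Put $\varepsilon=C_*(1+\Lambda)|\tau|<1$, with the constant so large that $M\le(1+\varepsilon/2)M'$. Since $|e-(1-\varepsilon)e'|\le C_*\varepsilon$, Young's inequality gives

$$M\big((1-\varepsilon)p+e\big)_+^2\le(1+\tfrac\varepsilon2)^2(1-\varepsilon)^2M'(p+e')_+^2+C_*\varepsilon\le(1-\varepsilon)M'(p+e')_+^2+C_*\varepsilon.$$

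Hence $(1-\varepsilon)\phi(\cdot+\tau,\cdot)+C_*\varepsilon$ is a supersolution. Comparison proves the first bound.

Next fix $i$ and put $q=\Delta_i\phi$. Suppose that $a_iq$ has a negative minimum $-A$ over all times and all nodes with $0<x_i<1$. We claim that $A\le C_*(1+P)$. This is clear if $x_i\in\{h,1-h\}$ at the minimum, because $a_i\le s_ih$ there.

Otherwise apply $\Delta_i$ to (14) at the minimum point. The terms $\partial_tq$, $-\delta q$, $\Delta_i(a_iq)$, and $a_j\Delta_jq$ for $j\ne i$ are nonnegative. For $j\ne i$, convexity gives

$$\Delta_i\big[(v_j)_+^2\big]\ge2(v_j)_+\Delta_iv_j=2(v_j)_+\big(2M_j\partial_j^+q+O(1)\big)\ge-C_*P,$$

and the term with the negative part is treated in the same way.

For $j=i$, write $w_m=v_i(x+mhe_i)$. Expand $z_+^2$ around $w_0$ and $z_-^2$ around $w_{-1}$ to obtain

$$\begin{aligned}h^2\Delta_i\big[v_i(x)_+^2+v_i(x-he_i)_-^2\big]\ge{}&2(w_0)_+(w_1-2w_0+w_{-1})\\&-2(w_{-1})_-(w_0-2w_{-1}+w_{-2})+\tfrac12(w_0-w_{-1})_-^2.\end{aligned}$$

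Indeed, all four remainders are nonnegative. When $w_0\le w_{-1}$, two of them equal $((w_{-1})_+-(w_0)_+)^2$ and $((w_0)_--(w_{-1})_-)^2$, and their square roots sum to $w_{-1}-w_0$.

The three differences on the right equal $h^2(2M_i\partial_i^+q+O(1))$, $h^2(2M_i\partial_i^-q+O(1))$, and $h(2M_iq+O(1))$. Minimality and $a_i(x_i\pm h)\ge a_i(x_i)/2$ give $\pm\partial_i^\pm q\ge-C_*A/a_i^2$. Altogether,

$$0\ge\frac1{8M_i}\Big(\frac{2M_iA}{a_i}-C_*\Big)_+^2-\frac{C_*PA}{a_i^2}-C_*(1+P),$$

which proves the claim.

Now evaluate (14) at a node where one quadratic term equals $P^2/(4M_j)$. We get $P^2\le C_*(1+\Lambda)+C_*(1+P)$, which is the second bound. Finally, (14) bounds $\sum_ia_i\Delta_i\phi$, and each summand is bounded below. □

### The equation for the discrete drift

Fix $i$. For $x\in G_i$, define

$$\lambda_j^+(x)=\int_0^1\big((1-\zeta)v_j(x)+\zeta v_j(x+he_i)\big)_+d\zeta,$$

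$$\lambda_j^-(x)=\int_0^1\big((1-\zeta)v_j(x-he_j)+\zeta v_j(x-he_j+he_i)\big)_-d\zeta,$$

except that $\lambda_j^\pm(x)=0$ if $x\pm he_j\notin G_i$. Put

$$\pi_j^+=\frac{a_j(x_j+h\mathbf 1_{j=i})}{h^2}+\frac{\lambda_j^+}h,\qquad\pi_j^-=\frac{a_j(x_j)}{h^2}+\frac{\lambda_j^-}h,\qquad L_i\psi(x)=\sum_{j,\pm}\pi_j^\pm(x)\big(\psi(x\pm he_j)-\psi(x)\big).$$

Thus $L_i$ generates a Markov chain on $G_i$, with bounded drift $\hat b_j=h(\pi_j^+-\pi_j^-)$. Apply $2M_i\partial_i^+$ to (14). Using **Lemma 1** and $(M_i/M_j)\partial_i^+v_j=\partial_j^+v_i+O(1)$, we obtain

$$|\partial_tv_i+L_iv_i+R_i|\le C_0,\qquad R_i=\frac{\mathbf 1_{x_i=0}(v_i)_-^2-\mathbf 1_{x_i=1-h}(v_i)_+^2}{2h},\tag{17}$$

with $C_0$ independent of $h$. The term $R_i$ is the reaction of the obstacle. Its sum with the two terms of $L_iv_i$ containing $\lambda_i^\pm$ is

$$\mathcal T=\frac{v_i(x+he_i)_+^2-v_i(x)_+^2+v_i(x)_-^2-v_i(x-he_i)_-^2}{2h}.\tag{18}$$

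**Lemma 2** *On $\mathbb R\times G_i$,*

$$-\frac{C}{\log(2/(x_i+h))}\le v_i\le\frac C{\log(2/(1-x_i))}.$$

*Proof.* By reflection, it suffices to prove the lower bound. On $\{0,h,\dots,1\}$, set $S(z)=2+\sum_{z<y\le1}h/y$, where the sum is over grid points. Set $\ell=A/S$ and $\ell(-h)=0$. For $0\le z\le1-h$,

$$2\le S(z)-\log\frac1{z+h}\le3.$$

Direct calculation gives $z\,\partial^-\ell(z)=\ell(z)\ell(z-h)/A$. The ratio $\partial^+\ell/\partial^-\ell$ equals $1/S(h)$ at $z=0$, and $zS(z-h)/((z+h)S(z+h))$ at $z\ge h$. Both are at most one, because $S\ge2$ and $S(z-h)-S(z+h)\le2h/z$. Since $z(3+\log(1/z))^3\le27$ on $(0,1]$, it follows that

$$\partial^+(a_i\partial^-\ell)\le\frac{2s_i}A\,\ell\,\partial^-\ell,\qquad\ell\,\partial^-\ell\ge\frac{A^2}{27}.$$

Suppose that $v_i+\ell(x_i)$ has a negative minimum. At that point $\partial_tv_i=0$, and the terms of $L_iv_i$ with $j\ne i$ are nonnegative. The diffusion term in direction $i$ is at least $-\partial^+(a_i\partial^-\ell)$. Also,

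$$\mathcal T\ge\frac{\ell(x_i)^2-\ell(x_i-h)^2}{2h}\ge\tfrac12\ell\,\partial^-\ell.$$

For $A>4s_i$, (17) now gives $C_0\ge(\frac12-\frac{2s_i}A)A^2/27$. This is false for large $A$. □

### Continuity at the faces and corners

**Lemma 3** *For every $\varepsilon\in(0,1)$, there are $\xi_0,h_0>0$, depending only on $\varepsilon,n,\delta,\sigma,K,\Lambda$, such that $|v_i(t,x)-v_i(t,y)|\le\varepsilon$ whenever $x,y\in G_i$, $|x-y|\le\xi_0$, and $h\le h_0$.*

*Proof.* Take $i=1$ and write $v=v_1$. For a positive multiple $l$ of $h$, let $\phi_l(x)=(\phi(x+le_1)-\phi(x))/l$. If $x_1,y_1\in[d,1-d]$ and $l\le d/2$, then **Lemma 1** gives $|\phi_l-\partial_1^+\phi|\le Cl/d$ at these points. Hence

$$|v(x)-v(y)|\le C\big(l/d+|x-y|/l\big).\tag{19}$$

It remains to work near a face, which we may take to be $\{x_1=0\}$.

Fix $t_0$ and $z\in\bar D$ with $z_1=0$. After reflections, $z_j\le1/2$ for all $j$. Define

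$$\mathcal Q(r)=\big\{(t,x)\in[t_0,t_0+r]\times G_1:|\sqrt{x_j}-\sqrt{z_j}|\le\sqrt r\text{ for all }j\big\},$$

and $\mathcal O(r)=\max_{\mathcal Q(r)}v_+-\min_{\mathcal Q(r)}v$. Put $\vartheta=\min\{1/500,\,s_1/4,\,1/s_1\}$. We shall find $\gamma,r_0>0$ such that, for $r\le r_0$ and $h\le h(r)$,

$$\mathcal O(r/\vartheta)\ge\varepsilon\quad\Longrightarrow\quad\mathcal O(\vartheta r)\le\mathcal O(r/\vartheta)-\gamma.\tag{20}$$

All choices will be independent of $(t_0,z)$.

*Step 1: a set on which $v$ is almost constant.* Call $j\ge2$ *near* if $z_j\le36r$, and *far* otherwise. Set

$$\rho_1=\Big(\frac{x_1}r-1\Big)^2,\qquad\rho_j=\frac{x_j}{49r}\ \ (j\text{ near}),\qquad\rho_j=\frac{(x_j-z_j)^2}{rz_j}\ \ (j\text{ far}).$$

For $\kappa\in(0,1/4)$, let $E$ be the grid box on which all $\rho_j<\kappa^2$. Choose $l\in[\kappa r/2,\kappa r]$. On $E$ we have $|\phi_l-\partial_1^+\phi|\le C\kappa$, and $\partial_1^+\phi$ varies by at most $C\kappa$ in direction $1$. In a near direction, $\phi_l$ varies by at most $C\kappa^2r/l\le C\kappa$.

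In a far direction, $|\phi_l|\le C$ and $|\Delta_j\phi_l|\le C/(lz_j)$ for $|x_j-z_j|\le z_j/2$. Comparing $\partial_j^+\phi_l$ with its average over a segment of length comparable to $\sqrt{lz_j}$ gives $|\partial_j^+\phi_l|\le C/\sqrt{lz_j}$ on $E$. The width of $E$ in this direction is at most $2\kappa\sqrt{rz_j}$.

At each time, the oscillation of $v$ on $E$ is therefore at most $C(\sqrt\kappa+\sqrt r)$. Fix $\kappa$ so that this is at most $\varepsilon/2$ for all small $r$.

*Step 2: a barrier spreading from $E$.* Let $t_1=t_0+4r/s_1$. For $t\in[t_0,t_1]$, set

$$m(t)=\kappa+\frac{s_1(t_1-t)}{2r}\in[\kappa,3],\qquad g(y)=(1-y)_+^4,\qquad\psi=e^{-Am}\prod_jg(\rho_j/m^2).$$

Then $0\le\psi\le1$, and the nodes where $\psi(t_1,\cdot)>0$ form $E$. Where $\psi>0$, we have $x_1<4r$, $x_j<441r$ for near $j$, and $|x_j-z_j|<3\sqrt{rz_j}<z_j/2$ for far $j$. These nodes and their neighbors lie in $\mathcal Q(r/\vartheta)$ for small $h$. On $\mathcal Q(\vartheta r)$ we have $m\ge3/2$ and $\rho_j\le1$, so

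$$\psi\ge\psi_0:=e^{-3A}g(4/9)^n.$$

With $y=\rho_j/m^2$, we compute

$$(\partial_t+a_j\partial_{jj}+\hat b_j\partial_j)g(y)=g''(y)\frac{a_j(\rho_j')^2}{m^4}+g'(y)\Big(\frac{s_1y}{rm}+\frac{a_j\rho_j''+\hat b_j\rho_j'}{m^2}\Big).\tag{21}$$

For every $A_1$ there is $A_2$ such that $yg''+A_1g'\ge-A_2g$ on $[0,\infty)$. Where $\psi>0$, we have $r|a_j\rho_j''|+r|\rho_j'|\le C$. We also have $ra_j(\rho_j')^2\ge\rho_j/C$, unless $j=1$ and $x_1<r$. Outside this exceptional case, (21) is therefore at least $-C_\kappa g(y)/r$.

In the exceptional case, **Lemma 2** gives $\hat b_1\ge\partial^+a_1-\lambda_1^-\ge s_1/2$ for small $r$ and $h$. The terms of (21) without $a_1$ then sum to

$$\frac{g'(y)\sqrt y}{rm}\big(s_1\sqrt y-2\hat b_1\big)\ge0.$$

The other terms sum to $a_1(4yg''+2g')/(rm)^2\ge-C_\kappa g/r$.

Thus a large $A$, independent of $r$, makes $\partial_t\psi+\sum_j(a_j\partial_{jj}+\hat b_j\partial_j)\psi$ nonnegative. Since $\psi$ is $C^3$ in space, Taylor's formula gives $\partial_t\psi+L_1\psi\ge-1$ on $\{\psi>0\}$ for $h\le h(r)$.

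*Step 3: reduction of the oscillation.* Let $\overline v=\max v_+$ and $\underline v=\min v$ over $\mathcal Q(r/\vartheta)$, and assume $\overline v-\underline v\ge\varepsilon$. For small $r$ and $h$, **Lemma 2** gives $\underline v\ge-\varepsilon/2$, so $\overline v\ge\varepsilon/2$. By Step 1, at least one of the functions $w=v-\underline v$ and $w=\overline v-v$ is at least $\varepsilon/4$ on $\{t_1\}\times E$. For this $w$, consider

$$Z=w-\tfrac\varepsilon4\psi+(C_0+1)(t_1-t)\qquad\text{on }\mathcal Q(r/\vartheta)\cap\{t\le t_1\}.$$

At a negative minimum of $Z$, we have $\psi>0$ and $t<t_1$, so $\partial_tZ+L_1Z\ge0$. On the other hand, $\partial_tw+L_1w\le C_0$ at this point. For the first choice of $w$, this follows from (17) and $R_1\ge0$. For the second choice, $v>\overline v-\varepsilon/4>0$, so $R_1=0$. Hence $\partial_tZ+L_1Z\le\varepsilon/4-1<0$, a contradiction.

Thus $Z\ge0$. For small $r$, this gives $w\ge\gamma:=\varepsilon\psi_0/8$ on $\mathcal Q(\vartheta r)$. Since $\overline v>\gamma$, (20) follows.

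We have $0\le\mathcal O\le2P$. A bounded number of applications of (20) therefore gives $\mathcal O(r_*)<\varepsilon$, with $r_*>0$ independent of $(t_0,z)$ and of small $h$. If $x_1\le r_*/4$ and $|x-y|\le r_*/8$, then both points lie in such a cylinder, with $z=(0,x_2,\dots,x_n)$. The opposite face is symmetric, and (19) handles the remaining pairs. □

### Doubling of variables

Define the one-sided modulus

$$\Omega(\xi)=\max\{v_j(t,x)-v_j(t,y):\ 1\le j\le n,\ t\in\mathbb R,\ x,y\in G_j,\ x_j\ge y_j,\ |x-y|\le\xi\}.$$

Let $s_*=\min_js_j$. Let $\chi$ denote either $0$ or $2P(1-x_i)$. Fix $C_1$, independent of $h$, such that $2C_0+|L_i\chi|\le C_1$.

**Lemma 4** *Let $\xi_0\le1/2$. Let $\omega$ be continuous and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(\xi_0)\ge2P$. Suppose that on $(0,2\xi_0]$ it is $C^2$ with $\omega''$ negative and nondecreasing, and that*

$$\tfrac14s_*\xi\,\omega''(2\xi)+2n\,\Omega(\xi)\,\omega'(\xi)<-C_1,\qquad0<\xi\le\xi_0.\tag{22}$$

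*Consider*

$$W=v_i(t,x)-\chi(x)-v_i(t,y)-\omega(|x-y|)$$

*either (I) on $\mathbb R\times G_i\times G_i$, or (II) on the subset where $x_i\ge y_i$, with $\chi=0$. If the maximum of $W$ is positive, then $R_i(t,x)>R_i(t,y)$ at a maximum point.*

*Proof.* At the maximum, $v_i(x)>v_i(y)$ and $\xi=|x-y|\in[h,\xi_0)$. Since $\partial_tW=0$, (17) gives

$$L_i(v_i-\chi)(x)-L_iv_i(y)+R_i(x)-R_i(y)\ge-C_1.$$

It suffices to bound $L_i(v_i-\chi)(x)-L_iv_i(y)$ by the left side of (22). The difference quotients $\omega_1=\partial^+\omega(\xi)$ and $\omega_2=\Delta\omega(\xi)$ satisfy $0\le\omega_1\le\omega'(\xi)$ and $\omega_2\le\omega''(2\xi)$. We estimate the contribution of each direction $j$.

*Case 1: $x_j\ne y_j$.* Say $x_j>y_j$, the other order being symmetric. A jump of either point in direction $j$ keeps the pair in the domain of $W$. By maximality, the contribution is at most

$$\big(\hat b_j(x)-\hat b_j(y)\big)\omega_1+h^2\big(\pi_j^-(x)+\pi_j^+(y)\big)\omega_2.$$

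Both $\lambda_j^+(x)-\lambda_j^+(y)$ and $\lambda_j^-(y)-\lambda_j^-(x)$ are at most $\Omega(\xi)$. This remains true at the boundary, where only the first term of either difference can be set to zero. Since $\partial^+a_i$ is decreasing, $\hat b_j(x)-\hat b_j(y)\le2\Omega(\xi)$. By concavity of $a_j$,

$$h^2\big(\pi_j^-(x)+\pi_j^+(y)\big)\ge\tfrac12\big(a_j(x_j)+a_j(y_j)\big)\ge\tfrac12a_j(x_j-y_j)\ge\tfrac14s_*|x_j-y_j|.$$

*Case 2: $x_j=y_j$, excluding $j=i$ in setting (II).* Pair the jumps of the two points at the smaller of their rates. These joint jumps contribute a nonpositive amount. Each of the two excess rates is at most $\Omega(\xi)/h$, so the contribution is at most $2\Omega(\xi)\omega_1$.

*Case 3: $j=i$ and $x_i=y_i$ in setting (II).* The diffusion terms are paired as in Case 2. Write $p=v_i(x)$ and $q=v_i(y)$, so that $0<p-q\le\Omega(\xi)$.

If upward jumps exist, let $d=v_i(x+he_i)-p$. Maximality gives $d\le h\omega_1$ and $v_i(y+he_i)\ge q+d$. By (18), the terms containing $\lambda_i^+$ contribute at most

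$$\frac{(p+d)_+^2-p_+^2-(q+d)_+^2+q_+^2}{2h}\le\frac{(p-q)d_+}h\le\Omega(\xi)\omega_1.$$

If downward jumps exist, let $d=q-v_i(y-he_i)$. Then $d\le h\omega_1$ and $v_i(x-he_i)\le p-d$. The terms containing $\lambda_i^-$ contribute at most

$$\frac{p_-^2-(p-d)_-^2-q_-^2+(q-d)_-^2}{2h}\le\Omega(\xi)\omega_1.$$

Summing over $j$ completes the proof. □

We apply **Lemma 4** four times. Each $\omega$ below is extended as a constant beyond $2\xi_0$.

By **Lemma 3**, we can choose $\xi_0$ so that $\Omega(\xi_0)\le s_*/(128n)$ for small $h$. After decreasing $\xi_0$, both $\omega=A\sqrt\xi$ and $\omega=A/\log(1/\xi)$ satisfy $\xi\omega''(2\xi)\le-\omega'(\xi)/8$. The left side of (22) is then at most $-s_*\omega'(\xi)/64$. Both functions therefore meet all the hypotheses for large $A$.

*(i) One-sided Hölder bound.* The expression defining $R_i$ is nonincreasing in both $x_i$ and $v_i$. The conclusion of **Lemma 4** is thus impossible in setting (II). Taking $\omega=A\sqrt\xi$ gives $\Omega(\xi)\le C\sqrt\xi$.

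*(ii) One-sided log-Lipschitz bound.* For $\omega=A\xi\log(1/\xi)$, step (i) bounds the left side of (22) by $A(-s_*/8+C\sqrt\xi\log(1/\xi))$. Decrease $\xi_0$, and then increase $A$. Setting (II) gives

$$\Omega(\xi)\le C\xi\log(1/\xi),\qquad\xi\le1/2.\tag{23}$$

*(iii) Two-sided bound.* Use setting (I) with $\chi=0$ and $\omega=A/\log(1/\xi)$. At a positive maximum, $R_i(x)>0$ or $R_i(y)<0$. Thus either $x_i=0$ and $v_i(x)<0$, or $y_i=1-h$ and $v_i(y)>0$. In both cases **Lemma 2** gives $v_i(x)-v_i(y)\le C/\log(1/|x-y|)$, which contradicts $W>0$ for large $A$. Hence

$$|v_i(x)-v_i(y)|\le C/\log(1/|x-y|),\qquad|x-y|\le1/2.\tag{24}$$

*(iv) A face without contact.* Suppose that $v_i<0$ on $\{x_i=1-h\}$ at all times. Use setting (I) with $\chi=2P(1-x_i)$ and $\omega=A\sqrt\xi$. Now $R_i\ge0$ everywhere, so a positive maximum requires $x_i=0$. But $W\le0$ there. Hence

$$v_i(x)-v_i(y)\le C\sqrt{|x-y|}+2P(1-x_i),\qquad x,y\in G_i.\tag{25}$$

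### Smoothing up to the boundary

**Lemma 5** *For every regular solution $\Phi$, there are smooth periodic functions $\Phi^\varepsilon$ such that, uniformly on $\mathbb R\times\bar D$ as $\varepsilon\to0$, we have $\Phi^\varepsilon\to\Phi$, $\partial_i\Phi^\varepsilon\to\partial_i\Phi$, and the left side of (8) evaluated at $\Phi^\varepsilon$ tends to zero.*

*Proof.* Let $\zeta$ be a smooth probability density with compact support in $\mathbb R\times D$. Put $x^\varepsilon=(1-\varepsilon)x+\varepsilon y$ and

$$\Phi^\varepsilon(t,x)=\iint\Phi(t+\varepsilon\tau,x^\varepsilon)\,\zeta(\tau,y)\,d\tau\,dy.$$

For each $x\in\bar D$, this pairs $\Phi$ with a test function supported in $\mathbb R\times D$. Test (8) with the same function. The time derivative commutes with the averaging, and the continuous terms converge uniformly.

The quotient $p_i=((1-\varepsilon)^2a_i(x_i)-a_i(x_i^\varepsilon))/\varepsilon$ is a polynomial in $(\varepsilon,x_i,y_i)$. The difference between $a_i\partial_{ii}\Phi^\varepsilon$ and the tested second-order term equals

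$$-\iint\big(\partial_i\Phi(t+\varepsilon\tau,x^\varepsilon)-\partial_i\Phi(t,x)\big)\,\partial_{y_i}(p_i\zeta)\,d\tau\,dy.$$

It tends to zero uniformly, by uniform continuity of $\partial_i\Phi$. □

### Proof of Propositions 1 and 5

Let $\Phi,\tilde\Phi$ be regular solutions, and put $\Psi=\Phi^\varepsilon-\tilde\Phi^\varepsilon$. At a maximum of $\Psi$ on $\mathbb R\times\bar D$, we have $\partial_t\Psi=0$ and $a_i\partial_{ii}\Psi\le0$. By (3), also $(V_i+\tilde V_i)\partial_i\Psi\le0$. The gradient terms in the two equations differ by $\frac12\sum_i(V_i+\tilde V_i)\partial_i(\Phi-\tilde\Phi)$. Hence **Lemma 5** gives $\delta\max\Psi\le o(1)$. Exchanging the solutions proves uniqueness.

For existence, compare $\partial_i^+\phi$ with a difference quotient over a length $l\le1/4$ that is a multiple of $h$. By (24) and **Lemma 1**,

$$|\partial_i^+\phi(t,x)-\partial_i^+\phi(t',x)|\le\frac C{\log(1/l)}+\frac{C|t-t'|}l.\tag{26}$$

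By the Arzelà–Ascoli argument, every sequence $h\to0$ has a subsequence along which $\phi$ and $\partial_i^+\phi$ converge uniformly. The limits are a Lipschitz function $\Phi$ and its continuous derivatives $\partial_i\Phi$.

The quadratic terms of (14) converge to $V_j^2/(4M_j)$, and summation by parts gives (8) in distributions. **Lemma 2** gives (3). Thus $\Phi$ is the regular solution, and the whole family converges. The remaining assertions follow from **Lemma 1**, (23), and (24). □

### Proof of Proposition 2

Extend the coefficients of (2) to $\mathbb R^n$ by projection onto $\bar D$. They are bounded and continuous, so a weak solution exists. By (3), $X_i$ is nondecreasing while $X_i<0$ and nonincreasing while $X_i>1$. Therefore $X$ stays in $\bar D$.

Let $X,Y$ be solutions with the same noise and initial value, say at time zero. We have $d\langle X_i-Y_i\rangle\le C|X_i-Y_i|dt$, so the local time of $X_i-Y_i$ at zero vanishes (Revuz and Yor, 1999, Lemma IX.3.3). Let $\omega_*(\xi)=C\xi\log(en/\xi)$, which is concave and increasing on $[0,n]$. For large $C$, it bounds the left side of (11) at all distances. Tanaka's formula and Jensen's inequality give

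$$\mathbb E|X_t-Y_t|\le n\int_0^t\omega_*\big(\mathbb E|X_\tau-Y_\tau|\big)d\tau.$$

Since $\int_{0+}d\xi/\omega_*(\xi)=\infty$, Osgood's lemma yields $X=Y$. Weak existence and pathwise uniqueness imply strong existence and uniqueness in law (Yamada and Watanabe, 1971). In particular, the process is strong Markov, and its law depends continuously on the initial point.

For an admissible triple, apply Itô's formula to $e^{-\delta\tau}\Phi^\varepsilon(\tau,X_\tau)$. Let the horizon tend to infinity, and then let $\varepsilon\to0$. By **Lemma 5**,

$$\Phi(t,x)=\mathbb E\int_t^\infty e^{-\delta(\tau-t)}\Big(f+\sum_i\big(M_i(\partial_i\Phi)^2-(u_i+\theta_i)\partial_i\Phi\big)\Big)d\tau.$$

Subtract this from (6) and complete the squares to obtain (12). □

### Proof of Proposition 3

By reflection, it suffices to treat the face $\{x_i=1\}$. Write $y=1-x_i$, $Y=1-X_i$, and $\mathcal A=\partial_t+\sum_j(a_j\partial_{jj}+V_j\partial_j)$. The noise is nondegenerate on compact subsets of $D$. By the support theorem (Stroock and Varadhan, 1972), a process started in $D$ lies in any given nonempty open subset of $D$, at any given later time, with positive probability.

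*Part (a).* Suppose that $\min\beta_i\ge1$. By **Proposition 5**, the hypothesis of (25) holds for small $h$. Pass to the limit in (25), and compare $x$ with its projection onto the face. This gives $-V_i\ge s_i-C\sqrt y$. Consequently,

$$\mathcal A(-\log y)=\frac{s_i(1-y)+V_i}y\le\frac C{\sqrt y},\qquad\mathcal A\sqrt y\ge\frac{s_i}{4\sqrt y}-C.$$

For large $A$, the function $-\log y-A\sqrt y$ has generator bounded above. It is bounded below and tends to infinity at the face. Optional stopping shows that $Y$ never reaches zero.

Conversely, suppose that $\beta_i(t_*,z)<1-2\gamma$ for some $\gamma>0$. Define

$$U(t,x)=y^\gamma+\sum_{j\ne i}(x_j-z_j)^2+(t-t_*)^2.$$

The quantity $\mathcal Ay^\gamma=\gamma y^{\gamma-1}\big(-V_i-(1-\gamma)s_i(1-y)\big)$ tends to $-\infty$ as $(t,x)\to(t_*,z)$. Hence $\mathcal AU\le0$ on $\{y>0,\ U<\varepsilon\}$ for small $\varepsilon$. This set is bounded in time, so optional stopping gives

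$$\mathbb P_{t,x}\big(Y\text{ reaches }0\text{ before }U\text{ reaches }\varepsilon\big)\ge\tfrac12\qquad\text{if }U(t,x)<\varepsilon/2.\tag{27}$$

By periodicity, $t_*$ can be taken later than the initial time. The support property now shows that the face is reached with positive probability.

*Part (c).* For any initial point in $\bar D$, we have $d\langle Y\rangle\le CYdt$, so $Y$ has zero local time at zero. Tanaka's formula for $Y=Y_+$ gives

$$0=\int\mathbf 1_{\{Y_t=0\}}dY_t=s_i\int\mathbf 1_{\{Y_t=0\}}\beta_i(t,X_t)\,dt.$$

This proves the first assertion.

For the second, choose $(t_*,z)$ and $\varepsilon$ so that $\beta_i=0$ on $\{y=0,\ U<\varepsilon\}$. By (27) and the support property, this set is reached with positive probability. Restart the process there, and let $\tau$ be its exit time from $\{U<\varepsilon\}$. By (11), $-V_i\le\omega_*(y)$ on $\{U<\varepsilon\}$. Jensen's inequality and Osgood's lemma then give $\mathbb EY_{t\wedge\tau}=0$, so $Y$ remains zero until $\tau$.

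*Part (b).* The first statement follows from (a). Suppose that some index is below one. Let $\mathcal N$ be the union of the neighborhoods $\{U<\varepsilon/2\}$ from (27), over all faces and all points with index below one. This set is relatively open in $\mathbb R\times\bar D$ and contains points with arbitrarily large times.

For $x\in D$, let $p(x)$ be the probability of never reaching $\partial D$ from $x$, at the given initial time. Suppose that $p(x)>0$ for some $x$. Apply the Markov property after whole numbers of periods. Lévy's zero–one law yields points $x^m\in D$ with $p(x^m)\to1$, and we may assume $x^m\to x^\infty\in\bar D$.

By (27) and the strong Markov property, the process from $x^m$ visits $\mathcal N$ with probability at most $2(1-p(x^m))$. Visiting $\mathcal N$ is an open event in path space, so the process from $x^\infty$ almost surely avoids $\mathcal N$. It therefore meets only indices that are at least one. By the first assertion of (c), it spends zero time on $\partial D$. It thus enters $D$, and then visits $\mathcal N$ with positive probability by the support property. This is a contradiction. □

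### Proof of Proposition 4

Let $\mathcal K$ consist of the pairs $(\nu,(\mu_t))$, where $\nu$ is a probability measure on $\bar D$ and $(\mu_t)$ is a $T$-periodic $L$-Lipschitz flow. This set is convex, and it is compact for uniform convergence in $\operatorname{dist}$.

For a pair in $\mathcal K$, the resulting data satisfy **Assumption 1** with $\Lambda\le C'(1+L)$, where $C'$ denotes constants independent of $L$. Let $\nu_t$ be the law of the optimal process with initial law $\nu$. By the bound on $|V_i|$ and Itô's formula, $t\mapsto\nu_t$ is $C'\sqrt{1+L}$-Lipschitz. The flow

$$\tilde\mu_t=\frac tT\nu_t+\Big(1-\frac tT\Big)\nu_{t+T},\qquad0\le t\le T,$$

extends periodically and is $2C'\sqrt{1+L}$-Lipschitz. For large $L$, the map $(\nu,\mu)\mapsto(\nu_T,\tilde\mu)$ therefore sends $\mathcal K$ into itself.

This map is continuous. Along a convergent sequence in $\mathcal K$, the value functions and their gradients are precompact by (10) and the limit of (26). Every limit is the unique regular solution for the limiting data, so the drifts converge uniformly. Tightness and uniqueness in law give convergence of the processes.

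Schauder's theorem now provides a fixed point. At this point $\nu_T=\nu$, so periodicity of the drift and uniqueness in law give $\nu_{t+T}=\nu_t$. Hence $\mu_t=\tilde\mu_t=\nu_t$, which is the equilibrium condition. Finally, the data of any seasonal equilibrium satisfy **Assumption 1**. □

### Proof of Proposition 6

*Part (a).* Apply $\partial_i^+$ to (14) at a positive maximum of $p=\partial_i^+\phi$. The time derivative vanishes. The diffusion terms and the quadratic terms with $j\ne i$ contribute nonpositive amounts. With $v=v_i(x)$, maximality gives

$$v_i(x+he_i)_+\le(v-\bar b_ih)_+,\qquad v_i(x-he_i)_-\ge(v+\bar b_ih)_-.$$

The second inequality also holds at $x_i=0$, because $p>0$. Thus $\mathcal T\le-\bar b_iv+O(h)$ by (18), and

$$\delta p\le\frac{\mathcal T}{2M_i}+\partial_i^+F\le-\bar b_ip+Q_i+O(h).$$

In the limit, $\partial_i\Phi\le Q_i/(\delta+\bar b_i)$, which gives (15).

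*Part (b).* By uniqueness, $\Phi$ is independent of time, and it is smooth in $(0,1)$. Write $a=a_1$. Equation (8) reads

$$H:=aV'+\tfrac12V^2=2M\delta\Phi+\tfrac12\bar b^2x^2-2MQx-\bar b\,a.$$

Thus $H\in C^1[0,1]$, and the assumption on $Q$ gives $H'<\delta V$. Since $V$ is bounded, the continuous function $aV'$ vanishes at both endpoints.

Suppose that $(x_0,x_1)$ is a component of $\{V<0\}\cap(0,1)$. By (3), $V(x_0)=0$, so $H(x_0)\le0\le H(x_1)$. This contradicts $H'<0$ on the component. Hence $V\ge0$, and (3) gives $V(1)=H(1)=0$ and $H'(1)<0$.

Near $x=1$ we therefore have $0<H\le C(1-x)$. Also $V>0$ there, since $H$ vanishes at every interior zero of $V$. Now

$$\Big(\frac1V\Big)'=\frac1{2a}-\frac H{aV^2}.$$

Dropping the last term gives $1/V\le C\log(1/(1-x))$. This bound shows that the last term is integrable near $1$. Consequently, $1/V=\sigma^{-2}\log(1/(1-x))+O(1)$, which proves (16). □
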